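\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Kolmogorov Complexity and the Fisher Zeros\\ of an Algorithmic Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complex temperature zeros of the partition function of a universal prefix-free Turing machine. The energy is the program size, and only halting programs of at most $L$ bits are kept. For every such machine, the distance from the critical inverse temperature to the nearest zero is $(K(\tilde L)\ln2+O(1))/L$. Here $K$ is the prefix complexity, and $\tilde L$ is $L$ rounded down to about $\log_2K(\lfloor\log_2L\rfloor)$ leading binary digits. Near these zeros, the partition function has the two-phase scaling form of a first-order transition. The zeros on the high-temperature side obey a sum rule: their distances from the critical line, each capped at 1, add up to $K(L)\ln2+O(1)$. Every sufficiently high edge of the convex envelope of $K$ produces a band of zeros. We deduce that, for fixed $0<\alpha<1$ and all $L$ outside a set of density zero, $L^{\alpha+o(1)}$ zeros per period lie more than $L^{-\alpha}$ beyond the critical line. Finally, the halting probability of an arbitrary prefix-free machine is Martin-L\"of random exactly when its zeros infinitely often come as close to the critical point as those of a universal machine, up to $O(1/L)$.
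\end{abstract}

{\small\noindent{\bf Keywords:} Chaitin's Omega, Kolmogorov Complexity, Algorithmic Thermodynamics, Fisher Zeros, Finite-size Scaling, Newton Polygon}

\section{Introduction}

In 1952, Yang and Lee \cite{YL} explained how a phase transition can arise although the partition function is analytic in every finite volume: its complex zeros approach the real axis as the volume grows. Fisher \cite{F} carried this idea over to complex temperatures. In this note, we ask where these zeros lie for the ensemble of halting programs $p$ of a universal prefix-free Turing machine,
\begin{equation}
\sum_{\text{halting }p}e^{-\beta\, l(p)}=\sum_l N(l)\,e^{-\beta l},\label{full}
\end{equation}
where $l(p)$ is the length of $p$ and $N(l)$ counts the halting programs of length $l$. At $\beta_c=\ln2$, the sum is Chaitin's halting probability $\Omega$ \cite{C}. For $\beta<\beta_c$ it diverges \cite{T02}.

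Schmidhuber \cite{S} calls $\beta_c$ the ``Chaitin point''. He interprets it as a first-order transition, at which (\ref{full}) reaches its critical value at no computable rate, and he models it by a computable ``counting machine''. He also observes that a finite universe can only run programs of limited length. We impose such a limit $L$ on the program length and let it play the role of the volume:
\begin{equation}
Z_L(z)=\sum_{l\le L}P_l\,e^{zl}\qquad\text{with}\qquad P_l=N(l)\,2^{-l},\qquad z=\beta_c-\beta=\gamma+i\theta .\label{ZL}
\end{equation}
The Chaitin point is $z=0$, the critical line is $\gamma=0$, and the high-temperature side is $\gamma>0$. Since $Z_L$ is a polynomial in $e^z$, we count zeros modulo $2\pi i$ and with multiplicity. We write $\nu_L(\gamma)$ for the number of zeros with $\Re z>\gamma$.

We find that the zeros measure the Kolmogorov complexity of the volume. For every universal machine, the distance from the Chaitin point to the nearest zero is
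\[
\ln2\cdot\min_{1\le l\le L}\frac{K(l)}{l}+O\Big(\frac1L\Big).
\]
Only the constant in the error term depends on the machine. Near the real axis, the zeros are spaced by $2\pi/L$, as at an ordinary first-order transition. Their distance from the critical point, however, exceeds this spacing by a factor that diverges irregularly and is set by the complexity of the leading digits of $L$ (section 4).

The other digits of $L$ show up in the zeros that lie farther out. We derive a sum rule that recovers $K(L)$ up to a constant (section 5), and we show that each sufficiently high edge of the convex envelope of $K$ creates a band of zeros (section 6). For most $L$, such edges occur on many scales, and $\nu_L(\gamma)$ is of order $1/\gamma$ up to a logarithm, for small $\gamma$ down to about $(\ln L)/L$. For most $L$, the counting machine has no zeros beyond $3(\ln L)^2/L$ (section 7). In section 8, we turn to arbitrary prefix-free machines and show that the nearest zero decides whether the halting probability is random.

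\section{Relation to Previous Work}

The function (\ref{full}) is due to Tadaki \cite{T02}. Its thermodynamics was developed by Calude and Stay \cite{CS}, Tadaki \cite{T08}, Baez and Stay \cite{BS}, and Schmidhuber \cite{S}. Manin and Marcolli \cite{MM} study related partition functions for codes. The ``Chaitin phase transition'' of Purcell, Li and Cubitt \cite{PLC} concerns a different object, a quantum Hamiltonian whose critical coupling is $\Omega$. To our knowledge, the zeros of (\ref{ZL}) have not been considered before.

For lattice models, the two-phase scaling form was established by Borgs and Koteck\'y \cite{BK}, and the resulting lines of zeros by Biskup et al.\ \cite{BB}. Our lemma 1 is an elementary version of their mechanism. The work here lies in identifying the competing phases and their weights.

On the side of complex analysis, Jentzsch's theorem \cite{J} implies that the zeros of (\ref{ZL}) accumulate on the whole critical line, but it gives no rate. Estimating the moduli of roots by a Newton polygon is also classical \cite{O}. The general estimates allow errors of order 1 in $\gamma$, while the distances that concern us tend to zero. Kabluchko and Zaporozhets \cite{KZ} obtain sharp circles of roots from the Newton polygon for random coefficients with extremely heavy tails, where single terms dominate. In our case, neighboring values of $2^{-K(l)}$ differ only by bounded factors, and we have to work with clusters of terms. A law of the form $1/\gamma$ is familiar from polynomials with independent Gaussian coefficients \cite{SV}.

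From algorithmic information theory, we use Solovay's estimate of the number of halting programs (see \cite{DH,T10}). Lemma 2 applies to intervals an idea of Vereshchagin and Vit\'anyi \cite{VV}, that many simple objects force the existence of a simpler one. Lemma 4 is a counting estimate of the kind proved by Miller and Yu \cite{MY}. Section 8 rests on the theory of Solovay functions \cite{BD,HKM}, in the form given by Bienvenu and Shen \cite{BSh}.

\section{Machines, Complexity and Zeros}

A machine is a partial computable map on bit strings whose domain is nonempty and prefix-free. We fix one universal machine to define the prefix complexity $K$ of strings, integers and tuples, and we write $m(x)=2^{-K(x)}$, $m(x|y)=2^{-K(x|y)}$ and $\lg=\log_2$. Of a universal machine we only use that every string $x$ has a program of length at most $K(x)+O(1)$. This holds for the universal machines of \cite{S}.

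The letters $c,C$ denote positive constants that depend only on the machines and may change from line to line. The cutoff $L$ is assumed to be large. Measures and norms in the variable $\theta$ refer to $d\theta/2\pi$. We need the following standard facts \cite{DH,SUV}.

\begin{itemize}
\item[(K1)] \emph{Coding theorem.} If $f\ge0$ is lower semicomputable and summable, then $f\le Cm$. If $f(x,y)\ge0$ is lower semicomputable and $\sum_xf(x,y)\le1$ for all $y$, then $f(x,y)\le Cm(x|y)$.
\item[(K2)] A computable map raises $K$ by at most a constant, $K(x,y)\le K(x)+K(y)+C$, and $K(j)\le2\lg(1+|j|)+C$ for integers $j$. Hence $m(l+j)\le C(1+|j|)^2m(l)$. The same holds with a condition.
\item[(K3)] \emph{Chain rule.} $K(x,y)=K(x)+K(y\,|\,x,K(x))+O(1)$.
\item[(K4)] $K(n)\to\infty$ and $K(n)\le(1+o(1))\lg n$, but $K$ has no unbounded computable lower bound.
\end{itemize}

By (K1), applied to any machine and to the octaves of the integers,
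\begin{equation}
P_l\le C\,m(l),\qquad\qquad \sum_{2^n\le l<2^{n+1}}m(l)\le C\,m(n).\label{upper}
\end{equation}
For a universal machine, the first bound is attained near every length. As recalled in appendix A1, each $a\ge0$ has a neighbor $a^\circ$ with
\begin{equation}
|a-a^\circ|\le C,\qquad P_{a^\circ}\ge c\,m(a),\qquad\text{and}\quad a^\circ\le a\ \text{ if $a$ is large}.\label{lower}
\end{equation}

All zeros below come from a competition between two groups of terms.

\begin{lemma}
Let $\gamma$ be real, $D\ge2$ and $S>5$. Suppose that, for all $\theta$ in a set of measure $\mu$, the function $s\mapsto Z_L(\gamma+i\theta+s/D)$ is a zero-free entire factor times $A+Be^s+R(s)$, where $A,B$ are nonzero numbers and
\[
\big|\ln|A/B|\big|\le S-5,\qquad |R(s)|\le|A|/2\ \ \text{for}\ |s|\le S .
\]
Here $A,B,R$ may depend on $\theta$. Then each such function has a zero with $|s|\le S$, and $Z_L$ has at least $\mu D/2$ zeros with $|\Re z-\gamma|\le S/D$.
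\end{lemma}

\begin{proof}
Choose $s_0$ with $A+Be^{s_0}=0$ and $|\Im s_0|\le\pi$. The circle $|s-s_0|=1$ lies in $|s|\le S$, and on it $|A+Be^s|\ge(1-e^{-1})|A|>|R(s)|$. By Rouch\'e's theorem it encloses a zero. A given zero of $Z_L$ can arise in this way only from an arc of values $\theta$ of length $2(\pi+1)/D$, whose measure is less than $2/D$.
\end{proof}

\section{The Zeros near the Chaitin Point}

We first round the cutoff. Put
\begin{equation}
n=\lfloor\lg L\rfloor,\qquad k=K(n),\qquad w=2^{\,n-\lceil\lg k\rceil},\qquad \tilde L=w\lfloor L/w\rfloor .\label{round}
\end{equation}
Thus $\tilde L$ keeps $\lceil\lg k\rceil$ binary digits of $L$ after the leading 1. It determines $n$, and it can be computed from a shortest program for $n$ followed by these digits. Therefore
\begin{equation}
k-C\ \le\ K(\tilde L)\ \le\ k+\lg k+C.\label{Ktilde}
\end{equation}
We define the finite-size transition point $\gamma_L>0$ by $Z_L(\gamma_L)=2\Omega$.

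\begin{theorem}
For every universal machine, the following holds as $L\to\infty$.
\begin{itemize}
\item[(a)] $\displaystyle \gamma_L=\frac{K(\tilde L)\ln2+O(1)}{L}=\ln2\cdot\min_{1\le l\le L}\frac{K(l)}l+O\Big(\frac1L\Big)$.
\item[(b)] $Z_L(\gamma_L+s/L)\to\Omega\,(1+e^s)$, locally uniformly in $s\in\mathbb C$.
\item[(c)] For some $\delta>0$, there are no zeros with $|\theta|\le\delta$ and $-\delta\le\gamma\le\gamma_L-1/L$. There are at least $cL$ zeros with $|\gamma-\gamma_L|\le C/L$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $g=K(\tilde L)\ln2/L$, so that $m(\tilde L)e^{gL}=1$. By (K4), $k\to\infty$, $L/k^2\to\infty$ and $g\to0$. We examine the weights $m(l)e^{gl}$ in three ranges.

For short programs, $l\le L/k^2$, we have $gl\to0$ uniformly.

The intermediate range $L/k^2<l<L/2$ meets $O(\lg k)$ octaves. By (\ref{upper}) and (K2), the sum of $m(l)$ over each is at most $C(\lg k)^22^{-k}$. By (\ref{Ktilde}), $e^{gL/2}\le C\sqrt k\,2^{k/2}$. Hence
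\begin{equation}
\sum_{L/k^2<l<L/2}m(l)\,e^{gl}\ \to\ 0.\label{middle}
\end{equation}

We cover the long programs, $L/2\le l\le L$, by the cells $J_d=[\tilde L-dw,\ \tilde L-dw+w)$ with $d\ge0$. The cells we need lie in $[2^{n-1},2^{n+1})$. There, $l$ determines $n$ up to one bit, so by (K3) the ratio of $m(l)$ and $2^{-k}m(l|n,k)$ is bounded above and below. The width $w$ is computable from $(n,k)$. The conditional forms of (K1) and (K2) therefore give
\[
\sum_{l\in J_d}m(l|n,k)\ \le\ C\,m(\tilde L-dw\,|\,n,k)\ \le\ C(1+d)^2\,m(\tilde L\,|\,n,k),
\]
and thus $\sum_{l\in J_d}m(l)\le C(1+d)^2m(\tilde L)$. On $J_d$ we have $(d-1)w\le L-l\le(d+1)w$. Moreover, $w\le L/k$, and $1/6\le gw\le1$ by (\ref{round}) and (\ref{Ktilde}). Summing over $d$ yields
\begin{equation}
\sum_{L/2\le l\le L}m(l)\,e^{gl}\Big(1+k\,\frac{L-l}L\Big)\ \le\ C\sum_{d\ge0}(1+d)^3e^{-d/6}\ \le\ C.\label{long}
\end{equation}
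So the long programs have bounded weight, and this weight concentrates at $l/L=1$.

Now let
\[
A(\theta)=\sum_{l\ge0}P_l\,e^{il\theta},\qquad B(\theta)=\sum_{L/2\le l\le L}P_l\,e^{gl}e^{il\theta}.
\]
Since $P_l\le Cm(l)$, the three estimates show, uniformly in $\theta$ and for bounded $s$,
\begin{equation}
Z_L(g+i\theta+s/L)=A(\theta)+B(\theta)\,e^s+o(1),\qquad |B(\theta)|\le B(0)\le C.\label{two}
\end{equation}
For $\gamma\ge0$, positivity of the coefficients gives $|Z_L(\gamma+i\theta)-Z_L(i\theta)|\le Z_L(\gamma)-Z_L(0)$. On the half-plane $\gamma\le0$, $Z_L$ converges uniformly to a continuous function with value $\Omega$ at the origin. So there is $\delta>0$ such that, for large $L$,
\begin{equation}
Z_L(\gamma+i\theta)\ne0\qquad\text{if}\quad|\theta|\le\delta,\quad\gamma\ge-\delta\quad\text{and}\quad Z_L(\gamma)\le\tfrac32\Omega.\label{free}
\end{equation}
Up to here, the machine was arbitrary.

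For a universal machine, (\ref{lower}) with $a=\tilde L$ shows that $B$ has a coefficient of size at least $c$. Hence $c\le B(0)\le C$. As $Z_L$ increases along the real axis, (\ref{two}) at $\theta=0$ gives $L(\gamma_L-g)=\ln(\Omega/B(0))+o(1)$. This proves the first formula in (a), and also (b).

For the second formula, note that $K(\tilde L)\ln2/\tilde L=g+O(1/L)$, because $L-\tilde L\le L/k$. Conversely, $K(l)\ln2/l\ge g-C/L$ for all $1\le l\le L$. This follows from $K(l)\ge1$ in the short range, from (\ref{middle}) in the intermediate range, and from (\ref{long}) in the long range.

By (b), $Z_L(\gamma_L-1/L)\to\Omega(1+e^{-1})<\frac32\Omega$, so (\ref{free}) gives the zero-free region in (c). Finally, $A$ and $B$ have nonnegative coefficients, and each has one of size at least $c$. Their product then also has a coefficient bounded below, so $\|AB\|_1\ge c$. As $A$ and $B$ are bounded, both lie between two positive constants in modulus on a set of measure at least $c$. Lemma 1 with $D=L$ and a constant $S$ completes the proof.
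\end{proof}

By (b) and Hurwitz's theorem, the zeros within $O(1/L)$ of $\gamma_L$ are
\[
z=\gamma_L+\frac{(2j+1)\pi i+o(1)}{L},\qquad j\in\mathbb Z\ \text{fixed},
\]
and the mean program length at $z=\gamma_L+s/L$, for real $s$, obeys $\langle l\rangle/L\to1/(1+e^{-s})$. A phase of short programs thus coexists with a phase of programs of nearly maximal length. This confirms, in the sense of finite-size scaling, that the transition is of first order.

The shift is the unusual feature. For the lattice models of \cite{BK} with periodic boundary conditions, it is at most of the order of the inverse volume. Here, by (\ref{Ktilde}) and (K4), $L\gamma_L$ tends to infinity. It is at most $(1+o(1))\ln\ln L$, and it has no unbounded computable lower bound along $L=2^n$.

\section{A Sum Rule}

Theorem 1 involves only a few leading digits of $L$. The zeros taken together measure the complexity of all of them. Note that $\int_0^1\nu_L(\gamma)\,d\gamma$ is the sum of $\min(\Re z,1)$ over the zeros on the high-temperature side.

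\begin{theorem}
For every universal machine and all large $L$,
\begin{equation}
\int_0^1\nu_L(\gamma)\,d\gamma=K(L)\ln2+O(1),\qquad\nu_L(\gamma)\le\frac C\gamma\ln\frac1\gamma\quad\text{for}\ \ 0<\gamma\le\frac12.\label{sumrule}
\end{equation}
\end{theorem}

\begin{proof}
With $y=e^{-z}$, consider the reversed polynomial $f(y)=y^LZ_L=\sum_{j=0}^LP_{L-j}\,y^j$. By (\ref{lower}), it vanishes at $y=0$ to an order $j_0\le C$. Let $I(\gamma)$ be the mean of $\ln|f|$ over the circle $|y|=e^{-\gamma}$. Jensen's formula reads
\[
I(\gamma)-I(1)=\int_\gamma^1\big(\nu_L(t)+j_0\big)\,dt .
\]
On the unit circle $|f|\le1$, so $I(0)\le0$. Also, $I(0)$ is at least the logarithm of the leading coefficient of $f$. This is the first nonzero $P_l$ and does not depend on $L$. Hence $I(0)=O(1)$.

The $j$-th coefficient of $f/m(L)$ is at most $C(1+j)^2$, and one of the first $C$ coefficients is at least $c$. These functions therefore lie in a compact family of analytic functions on $|y|<1$ that does not contain the zero function. The mean of the logarithm of the modulus over $|y|=1/e$ is continuous on this family, as one sees by factoring out the zeros near that circle. Thus $I(1)=\ln m(L)+O(1)$, which proves the sum rule.

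The same coefficient bound gives $I(\gamma)\le\ln m(L)+3\ln(1/\gamma)+C$ for $0<\gamma\le1$. Since $\nu_L$ is nonincreasing, $\frac\gamma2\,\nu_L(\gamma)\le I(\gamma/2)-I(1)\le3\ln(2/\gamma)+C$.
\end{proof}

\section{The Convex Envelope of Complexity}

For most $L$, the right-hand side of the sum rule is about $\ln L$, while zeros at the distance $\gamma_L$ can supply only $O(\ln\ln L)$. Where are the others?

Consider the lower convex envelope of the points $(l,\,K(l)\ln2)$ for $0\le l\le L$. If it has an edge from $a$ to $b$ with slope $\sigma>0$, then the largest of the weights $m(l)e^{\gamma l}$ jumps from $l=a$ to $l=b$ as $\gamma$ passes $\sigma$. We call
\[
H=\sigma\,(L-a)
\]
the \emph{height} of the edge. It is the rise of the edge when prolonged up to $L$.

\begin{theorem}
For every universal machine there is a constant $H_0$ with the following property. If the envelope has an edge that starts at $a$, has slope $\sigma>0$ and has height $H\ge H_0$, then $Z_L$ has at least $(L-a)/(\ln H)^2$ zeros with
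\[
|\Re z-\sigma|\le3\sigma/\sqrt H.
\]
\end{theorem}

We need two properties of $K$, which are proved in appendices A2 and A3. The first says that few numbers in an interval are nearly as simple as the simplest one.

\begin{lemma}
An interval $J$ of nonnegative integers contains at most $C\,2^{5d/4}$ numbers $l$ with $K(l)\le\min_JK+d$. Consequently, $\sum_{l\in J}m(l)^{4/3}\le C\max_{l\in J}m(l)^{4/3}$.
\end{lemma}

The second says that, if two well separated lengths both have nearly maximal weight, then the larger one is close to the cutoff.

\begin{lemma}
Let $0<\sigma\le1$ and $t_l=\sigma(L-l)$. Let $q_l$ be a constant multiple of $m(l)e^{\sigma l}$ with $0<q_l\le1$ for $0\le l\le L$. If $0\le l<l'\le L$ and $\sigma(l'-l)\ge1/2$, then
\[
\min(q_l,q_{l'})\ \le\ C\,(2+t_l)\,e^{-t_{l'}/4}.
\]
\end{lemma}

\begin{proof}[Proof of theorem 3]
Write $D=L-a$. All estimates are for sufficiently large $H$. The point at $l=L$ lies on or above the prolonged edge, so $H\le(K(L)-K(a))\ln2\le2\ln D+C$. Hence $D$ is large and $\sigma=H/D$ is small. Put
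\[
q_l=\frac{m(l)}{m(a)}\,e^{\sigma(l-a)}\le1,\qquad p_l=\frac{P_l}{m(a)}\,e^{\sigma(l-a)}\le Cq_l .
\]
At the two ends of the edge, $q_a=q_b=1$. As $K$ takes integer values, $\sigma(b-a)\ge\ln2$. Lemma 3 with $t_a=H$ gives
\begin{equation}
\sigma(L-b)\le4\ln(2+H)+C.\label{end}
\end{equation}
This holds for every edge with slope in $(0,1]$, whatever its height.

\emph{Reduction to an isolated edge.} Call the edge isolated if it is the first one, or if the preceding edge has slope at most $\sigma(1-H^{-1/2})$. If it is not isolated, then (\ref{end}) for the preceding edge, of height $H'$, gives $H/2\le4\ln(2+H')+C$. Hence $H'\ge4H$. Moving left in this way, we reach an isolated edge with height at least $H$ and slope between $\sigma(1-2H^{-1/2})$ and $\sigma$. The quantity $D/(\ln H)^2=H/(\sigma(\ln H)^2)$ only grows along the way. So it suffices to treat an isolated edge and to place its zeros within $\sigma/\sqrt H$ of its slope.

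\emph{The two phases.} Write $\ell=\ln H$. Let $\mathcal A$ consist of the lengths $l\le L$ with $\sigma|l-a|<1/2$, and $\mathcal B$ of those with $t_l\le12\ell$. For all other lengths,
\begin{equation}
q_l\le CH^{-2}\quad\text{if }t_l\le2H,\qquad\quad q_l\le e^{-(t_l-H)/\sqrt H}\quad\text{if }t_l>2H.\label{rest}
\end{equation}
The first bound is lemma 3 for the pair formed by $a$ and $l$. The second holds because the edge is isolated. Define
\[
A(\theta)=\sum_{l\in\mathcal A}p_l\,e^{il\theta},\qquad B(\theta)=\sum_{l\in\mathcal B}p_l\,e^{il\theta}.
\]
Up to a zero-free factor, $Z_L(\sigma+i\theta+s/D)$ equals
\[
\sum_{l\le L}p_l\,e^{il\theta}\,e^{s(1-t_l/H)}=A(\theta)+B(\theta)\,e^s+R(\theta,s),
\]
which defines $R$. We divide the lengths into cells on which $\lfloor t_l\rfloor$ is constant. Within a cell, $q_l/m(l)$ varies by a factor of at most $e$. By lemma 2, the $4/3$-norm of the sequence $q_l$ on any subinterval of a cell is at most $C$ times its maximum there. The same then holds for its 2-norm.

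\emph{The remainder is small.} Let $S=5\ln\ell$ and $|s|\le S+1$. The $l$-th Fourier coefficient of $R$ is bounded by $Cq_lS/H$ on $\mathcal A$ and by $Cq_lS\ell^6/H$ on $\mathcal B$. These sets meet $O(\ell)$ cells. By (\ref{rest}), the other coefficients are bounded by $C\ell^5q_l\le C\ell^5H^{-2}$ on the $O(H)$ cells with $t_l\le2H$. Beyond these, the cell with $\lfloor t_l\rfloor=t$ contributes at most $Ce^{-(t-H)/(2\sqrt H)}$ to the 2-norm. Parseval's identity gives $\|R(\cdot,s)\|_2\le H^{-3/4}$.

Since $R$ is analytic in $s$, the maximum of $|R|^2$ over $|s|\le S$ is at most $1/\pi$ times its area integral over $|s|\le S+1$. The mean of this maximum over $\theta$ is therefore at most $1/H$. Hence
\begin{equation}
\max_{|s|\le S}|R(\theta,s)|\le H^{-1/4}\quad\text{outside a set of measure }H^{-1/2}.\label{R}
\end{equation}

\emph{Both phases are large at the same angles.} The Hausdorff--Young inequality gives $\|A\|_4\le C$ and $\|B\|_4\le C\ell^{3/4}$, so $\|AB\|_2\le C\ell^{3/4}$. Because $\sigma$ is small, $b$ is large, and (\ref{lower}) and (\ref{end}) show that $a^\circ\in\mathcal A$, $b^\circ\in\mathcal B$ and $p_{a^\circ},p_{b^\circ}\ge c$. All coefficients are nonnegative, so $\|AB\|_1\ge p_{a^\circ}p_{b^\circ}\ge c_0$ for a constant $c_0>0$. By the Cauchy--Schwarz inequality, $|AB|\ge c_0/2$ on a set of measure at least $c\,\ell^{-3/2}$.

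From this set we remove the exceptional set of (\ref{R}). We also remove the angles where $|A|$ or $|B|$ exceeds $\ell^2$, which have measure at most $C\ell^{-5}$. A set of measure at least $c\,\ell^{-3/2}$ remains, on which
\[
\frac{c_0}{2\ell^2}\le|A|,|B|\le\ell^2,\qquad\text{and so}\qquad\big|\ln|A/B|\big|\le4\ln\ell+C\le S-5 .
\]
Lemma 1 now yields at least $cD\ell^{-3/2}\ge D/\ell^2$ zeros with $|\Re z-\sigma|\le S/D\le\sigma/\sqrt H$.
\end{proof}

\section{Typical Cutoffs and the Counting Machine}

A high edge appears when $L$ lies a little above an unusually simple number. We now show that, for a typical $L$, this happens near any prescribed scale.

\begin{theorem}
For every universal machine and every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$ and each $\gamma$ with $n2^{-n}\le\gamma\le c_\eta$,
\[
\frac{c_\eta}\gamma\ \le\ \nu_L(\gamma)\ \le\ \frac C\gamma\,\ln\frac1\gamma
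\]
for all but a fraction $\eta$ of the cutoffs $2^n\le L<2^{n+1}$. In particular, for fixed $0<\alpha<1$, $\nu_L(L^{-\alpha})=L^{\alpha+o(1)}$ as $L\to\infty$ outside a set of density zero.
\end{theorem}

We use the following description of complexity at resolution $2^V$, proved in appendix A4.

\begin{lemma}
For $n\ge2$ and $0\le V\le n$ there is an integer $j(V)\le n-V+C\lg n$, depending also on $n$, such that:
\begin{itemize}
\item[(i)] for $0\le i\le V$, each multiple of $2^{V-i}$ in $[2^n,2^{n+1})$ has complexity at most $j(V)+2i$;
\item[(ii)] for each integer $d$, at most $C\,2^{n-V+d}(1+d^2)$ numbers in $[2^{n-1},2^{n+1})$ have complexity at most $j(V)+d$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of theorem 4]
The upper bound is (\ref{sumrule}). For the lower bound, choose $L$ uniformly in $[2^n,2^{n+1})$ and put $V=\lfloor\lg(1/\gamma)\rfloor$. We may assume $H_0\ge36$, and we fix an integer $h\ge4H_0/\ln2$. Even integers $Q,M$ will be chosen below, depending only on $h$ and $\eta$. We take $c_\eta$ so small that $V\ge MQ+2$.

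\emph{Finding a simple number below $L$.} We make $M$ trials, at the scales $V_i=V-iQ$ with $0\le i<M$. In trial $i$, let $a$ be $L$ rounded down to a multiple of $2^{V_i}$, so that $K(a)\le j(V_i)$. Call a number cheap if its complexity is at most $j(V_i)+h$. Call the trial crowded if $[a,a+2^{V_i})$ contains at least $Q/2$ cheap numbers. By lemma 4(ii), we can fix $Q$ so that each trial is crowded with probability at most $\eta/4$. Then, with probability at least $1-\eta/2$, at least $M/2$ trials are not crowded.

If the trial is not crowded, one of the $Q/2$ disjoint intervals
\[
[a+u/2,\ a+2u),\qquad u=2^{V_i-1},\,2^{V_i-3},\,\dots,\,2^{V_i-Q+1},
\]
contains no cheap number. Take the first such $u$, and call the trial a success if $u\le L-a<2u$. The number $a$ determines whether the trial is crowded, the value of $u$, and the outcomes of all earlier trials. Given $a$, an uncrowded trial succeeds with probability at least $2^{-Q}$. We fix $M$ with $(1-2^{-Q})^{M/2}\le\eta/4$. With probability at least $1-3\eta/4$, some trial succeeds, and then
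\begin{equation}
2^{V-MQ}\le u\le2^{V-1},\qquad u\le L-a<2u,\qquad K(l)>K(a)+h\ \text{ on }[a+u/2,L].\label{success}
\end{equation}

\emph{The resulting edge is high.} Consider the edge from $a'$ to $b'$ with $a'<a+u/2\le b'$, and let $\sigma$ be its slope. The point at $a$ lies on or above its line, so $\sigma(b'-a)\ge(K(b')-K(a))\ln2$. By (\ref{success}),
\[
\sigma\ge\frac{h\ln2}{2u}>2\gamma,\qquad H=\sigma(L-a')\ge\frac{h\ln2}4\ge H_0 .
\]
Theorem 3 gives at least $H/(\sigma(\ln H)^2)\ge1/\sigma$ zeros with $\Re z\ge\sigma/2>\gamma$. It remains to bound $\sigma$ by a multiple of $\gamma$.

\emph{The edge is not too steep.} For a large integer $d$ depending on $\eta$, we claim that, with probability at least $1-\eta/4$,
\begin{equation}
K(l)\ge j(V)-d-2^{-V}(L-l)\qquad\text{for all }l\le L.\label{typ}
\end{equation}
For $l<2^{n-1}$ the right-hand side is negative when $n$ is large, since $2^{n-V}\ge n$. A number $l\ge2^{n-1}$ with $K(l)=j(V)-d-r$, where $r\ge1$, violates (\ref{typ}) for at most $r2^V$ cutoffs. By lemma 4(ii), the probability of a violation is at most $C\sum_{r\ge1}r\,(1+(d+r)^2)\,2^{-d-r}$. This proves the claim.

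Let $x$ be $L$ rounded down to a multiple of $2^{V-MQ-2}$. Then $L-x<u/4\le(L-a')/2$. The point at $x$ lies on or above the line of our edge, so lemma 4(i) and (\ref{typ}) give
\[
\sigma\,\frac{L-a'}2\ \le\ \big(K(x)-K(a')\big)\ln2\ \le\ 2(MQ+2)+d+2^{-V}(L-a').
\]
As $L-a'\ge2^{V-MQ-1}$ and $2^{-V}\le2\gamma$, we obtain $\sigma\le\gamma/c_\eta$ for small enough $c_\eta$. This proves the lower bound. The last statement follows by taking $\gamma=2^{-\alpha n}\ge L^{-\alpha}$, using (\ref{sumrule}) for the upper bound, and letting $\eta$ tend to zero slowly with $n$.
\end{proof}

Let us compare this with the counting machine of \cite{S}. Its programs have lengths $6+n_2+\dots+n_k$. For fixed $n_{k-1}=n$, the last term runs through $[2^{n-1},2^n)$, with $2^{n_k-1}$ programs for each value. Hence $P_l$ has a constant value $2^{-n-O(\ln n)}$ on each of these octaves, shifted by $O(n)$. For all $L$ outside a set of density zero, $P_l$ is thus a constant of size at least $L^{-2}$ from $L'=\lfloor L-L/\ln L\rfloor$ up to $L$. For $\gamma\ge3(\ln L)^2/L$, this geometric series contributes at least $e^{\gamma L}/(4L^2)$ in modulus to $Z_L$. All other terms together contribute at most $e^{\gamma L'}$, which is smaller. So for these $L$,
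\[
\nu_L\big(3(\ln L)^2/L\big)=0\qquad\text{for the counting machine}.
\]
The complex zeros therefore distinguish the counting machine from every universal machine.

\section{Zeros and the Randomness of Omega}

We finally drop the assumption of universality. Can the zeros of some other machine come closer to the Chaitin point? Let $\rho_L$ be the distance from $z=0$ to the nearest zero of $Z_L$, with $\rho_L=\infty$ if there is none, and put
\[
\Delta_L=L\rho_L-K(\tilde L)\ln2 .
\]
For a universal machine, $\Delta_L=O(1)$ by theorem 1.

\begin{theorem}
For every machine, $\Delta_L$ is bounded below. The halting probability $\Omega$ of the machine is Martin-L\"of random if and only if $\liminf_{L\to\infty}\Delta_L<\infty$.
\end{theorem}

\begin{proof}
Equations (\ref{two}) and (\ref{free}) hold for every machine. For fixed real $s$ and large $L$, they show that $B(0)e^s\le\Omega/4$ excludes zeros with $|z|\le g+s/L$, so that $\Delta_L\ge s$. Thus $\Delta_L$ is bounded below, and $\Delta_L\to\infty$ if $B(0)\to0$. If instead $B(0)\ge c$ for infinitely many $L$, then (\ref{two}) and lemma 1 give a zero within $C/L$ of $g$ for these $L$, so $\liminf\Delta_L<\infty$.

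We use the following criterion \cite{BSh}. The sum of a convergent computable series of nonnegative rationals is not random if and only if, given a rational $\epsilon>0$, one can effectively enumerate a cofinite set of indices whose terms add up to at most $\epsilon$. We apply it to the weights $2^{-l(p)}$ of the halting programs, in the order in which they are found.

Suppose $\Omega$ is not random, and let $W_i$ be the set of programs obtained for $\epsilon=4^{-i}$. The function
\[
l\ \mapsto\ \sum_i2^{i-l}\,\#\{p\in W_i:\ l(p)=l\}
\]
is lower semicomputable and summable. As $W_i$ is cofinite, (K1) gives $2^iP_l\le Cm(l)$ for all large $l$, with $C$ independent of $i$. So $P_l=o(m(l))$, and $B(0)\to0$ by (\ref{long}).

Suppose $\Omega$ is random, and let $\Pi_n$ be the sum of $P_l$ over the octave $[2^n,2^{n+1})$. Then $\Pi_n/m(n)$ does not tend to zero. Otherwise we could meet the criterion by enumerating a program of this octave once its weight, added to that of the earlier ones in the octave, is seen to be less than $\epsilon\,m(n)$. Hence $\Pi_n\ge c\,m(n)$ for infinitely many $n$. Divide such an octave into cells $[a,a+w)$, with $w$ as in (\ref{round}). By (\ref{upper}), $\sum_am(a)\le Cm(n)$, so on some cell the sum of $P_l$ is at least $c\,m(a)$. For $L=a+w-1$ we have $\tilde L=a$, and therefore $B(0)\ge c\,e^{-gw}\ge c/e$.
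\end{proof}

\section{Outlook}

We have seen that the Fisher zeros of a universal machine, with programs cut off at length $L$, reflect the complexity of $L$ on several scales. The nearest zeros give the complexity of its leading digits, high edges of the convex envelope of $K$ give further bands, and the sum rule gives $K(L)$ itself. The machine enters these statements only through constants.

Two of our estimates leave logarithmic gaps. We do not know whether the factor $(\ln H)^2$ in theorem 3 can be replaced by a constant, as it can for the zeros of theorem 1(c). Nor have we closed the gap between the two bounds of theorem 4, although the proof of theorem 2 shows that $\gamma\,\nu_L(\gamma)$ is bounded on average with respect to $d\gamma/\gamma$ over $[\gamma_0,1]$, for every $\gamma_0\le1/2$.

We have only limited the length of the programs. One may instead limit the computation time, or fix the length of the output, as also proposed in \cite{S}. With a time limit, the zeros become computable, so they cannot follow $K(\tilde L)$ for all $L$. It would be interesting to know which time-bounded notion of complexity they measure.

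\section*{Appendix A: Supplementary Arguments}

A1 recalls the proof of (\ref{lower}). A2 and A3 prove the two lemmas of section 6, and A4 proves the lemma of section 7. Let $\mathcal S_k=\{l\ge0:K(l)\le k\}$. These finite sets can be enumerated uniformly in $k$, and
\begin{equation}
\sum_k2^{-k}\,|\mathcal S_k|=2\sum_lm(l)\le2.\label{Sk}
\end{equation}

\subsection*{A1. The Number of Halting Programs}

Consider the machine that reads a program $p$ for an integer $b$, then reads $b-l(p)$ further bits and prints them. For large $b$, it produces at least $2^{b-K(b)}$ different strings from inputs of length $b$. On a universal machine, these strings have programs of length at most $b+C_0$. With $b=a-C_0$, we obtain
\[
\sum_{j\ge0}2^{-j}P_{a-j}=2^{-a}\sum_{l\le a}N(l)\ \ge\ c\,m(a).
\]
Since $P_{a-j}\le C(1+j)^2m(a)$, a bounded number of initial terms supplies half of this lower bound. One of them gives $a^\circ$. For the finitely many small $a$, we take for $a^\circ$ the length of any fixed halting program.

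\subsection*{A2. Simple Numbers are Sparse}

For each pair $k,r\ge0$, enumerate $\mathcal S_k$ and keep the elements found so far in increasing order. Whenever $2^{r+1}+1$ consecutive elements of this list are unmarked, mark the middle one. At all times, each marked element is immediately followed by at least $2^r$ unmarked ones. So at most $2^{-r}|\mathcal S_k|$ elements are ever marked.

Give each marked element the weight $2^{r-k}/(r+1)^2$. By (\ref{Sk}), the total weight over all $k,r$ is finite. By (K1), a marked element has complexity at most $k-r+2\lg(r+1)+C$.

Now let $k=\min_JK+d$ with an integer $d\ge0$. If $J$ contains at least $2^{r+1}+1$ elements of $\mathcal S_k$, it contains a marked one. Then $r-2\lg(r+1)\le d+C$, so $r\le5d/4+C$. This is the first claim of lemma 2. The second follows because $\sum_d2^{5d/4-4d/3}$ converges. \qed

\subsection*{A3. Two Simple Numbers Define a Scale}

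We first show that nearby simple numbers form a simple pair. If $x<y$ belong to $\mathcal S_k$, and $[x,y]$ contains $j$ elements of $\mathcal S_k$, then
\begin{equation}
K(x,y)\le k+2\lg j+C.\label{pair}
\end{equation}
Indeed, whenever a new element of $\mathcal S_k$ is found, pair it with its $i$-th neighbor on either side among those found earlier, for every $i$, and give this pair the weight $2^{-k}/i^2$. The total weight is finite by (\ref{Sk}). When the later of $x,y$ is found, the other is its $i$-th neighbor for some $i<j$. So (K1) gives (\ref{pair}).

In the setting of lemma 3, write $q_x=2^{\lambda(x)-K(x)}$. Then $\lambda$ is an affine function of slope $\sigma/\ln2$, and $K\ge\lambda$ on $[0,L]$. Put $q=\min(q_l,q_{l'})$ and $k=\max(K(l),K(l'))$, so that $k\le\lambda(l')+\lg(1/q)$.

Let $x$ be the largest element of $\mathcal S_k$ with $x\le l'-1/(2\sigma)$. It exists, and $x\ge l$. On the interval $(l'-1/(2\sigma),\,l']$ we have $K\ge\lambda(l')-1$. By lemma 2, this interval contains at most $Cq^{-5/4}$ elements of $\mathcal S_k$. Hence (\ref{pair}) gives
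\[
K(x,l')\le\lambda(l')+4\lg(1/q)+C.
\]

We use this pair to describe a number near the cutoff. Let $v=\lceil\sigma(l'-x)\rceil\le1+t_l$. The step $\tau=(l'-x)/v$ lies between $1/(2\sigma)$ and $1/\sigma$. Let $u=\lfloor(L-l')/\tau\rfloor\le2t_l$ and $y=l'+\lfloor u\tau\rfloor$. Then $y\le L$ and $\sigma(y-l')\ge t_{l'}-2$. As $y$ is computable from $x,l',u,v$, we find
\[
\lambda(l')+\frac{t_{l'}-2}{\ln2}\ \le\ K(y)\ \le\ \lambda(l')+4\lg(1/q)+4\lg(2+t_l)+C.
\]
Solving for $q$ proves lemma 3. \qed

\subsection*{A4. Complexity at a Given Resolution}

The function $j\mapsto j-K(n,j)$ is negative at $j=0$, tends to infinity, and has increments bounded independently of $n$. Let $j$ be the least integer at which it reaches $n-V$. Then
\[
n-V\le j-K(n,j)\le n-V+C,\qquad j\le n-V+C\lg n,
\]
where the last bound follows from (K2).

A multiple of $2^{V-i}$ in $[2^n,2^{n+1})$ can be described by a shortest program for $(n,j)$, followed by $1^i0$, followed by the first $j-K(n,j)+i$ binary digits after its leading 1, padded with zeros if necessary. This description is self-delimiting and has length $j+2i+1$. So (i) holds for $j(V)=j+C_1$ with a suitable integer constant $C_1$.

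Let $G(n,k)$ be the number of elements of $\mathcal S_k$ in $[2^{n-1},2^{n+1})$. The function $2^{-k}G(n,k)$ is lower semicomputable, and summable by (\ref{Sk}). By (K1), $G(n,k)\le C\,2^{k-K(n,k)}$. For $k=j(V)+d\ge0$, (K2) gives $K(n,k)\ge K(n,j)-2\lg(1+|d|)-C$, and (ii) follows. For $k<0$ there is nothing to count. \qed

\end{document}
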